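\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Volatility Comparison for American Put Options\\ on a Zero Coupon Bond\\ in the Heath-Jarrow-Morton Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an American Put on a Zero Coupon Bond becomes more expensive when forward rates become more volatile, in Heath-Jarrow-Morton models with bounded volatility.

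If one of the two models being compared is Gaussian the answer is yes: a pointwise order of the instantaneous covariances of forward rates is enough. If both are Gaussian, all Bermudan options on bonds with non-negative cash flows are ordered exactly when the European Puts on such bonds are, and American Puts are then ordered too. We identify this order explicitly and deduce inequalities on the effect of the number of factors and of mean reversion.

For level dependent volatilities the answer is no. Every non-constant, monotone, non-negative, bounded Lipschitz volatility function has an arbitrarily small increase which lowers the price of the Put, for a suitable maturity, strike and initial curve.
\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91G30, 91G20, 60G40, 60E15, 60G15.
\vspace{8pt}

\noindent\textbf{Key words:} American Put options on a Bond, HJM model, Bermudan swaptions, volatility misspecification, optimal stopping, Gaussian comparison inequalities.

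\section{Introduction}

Volatility is never known exactly, so it is important to know in which direction a price moves when it is misspecified. For convex payoffs on a single stock this is well understood. N.~El Karoui, M.~Jeanblanc-Picqu\'e and S.~Shreve \cite{EJS} and D.~Hobson \cite{Hob} proved that, in one-dimensional diffusion models, European and American prices increase with the volatility function. Extensions to semimartingales and to path dependent claims are given in \cite{BR} and \cite{Pag}. These results rest on the convexity of the price, which is usually lost when there are several underlying assets (cf.~\cite{EJT}).

In this paper we raise the same question for the American Put on a Zero Coupon Bond (ZCB) in the model of D.~Heath, R.~Jarrow and A.~Morton (HJM) \cite{HJM}. If $f(t,s)$ is the forward rate and $B(t,T)$ the Bond price, the Put with strike $K<1$ is worth
\begin{equation}\label{V}
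V=\sup_{0\le\tau\le T}\E\Big\{e^{-\int_0^\tau f(u,u)du}\,\big[K-B(\tau,T)\big]^+\Big\}.
\end{equation}
M.B.~Chiarolla and T.~De Angelis \cite{CDA} studied \eqref{V} as an optimal stopping problem for the whole forward curve. Their model has one factor and a bounded volatility, given either by a non-negative function $\tilde\sigma(f(t,s))$ of the rate or by a functional of the curve. They found an optimal exercise time and an infinite dimensional variational inequality for $V$ (cf.~\cite{BF} for recent regularity results on infinite dimensional optimal stopping). The dependence of $V$ on the volatility is not discussed in \cite{CDA}.

Convexity says little about it. Even where available, it compares two models only if the difference of their covariance kernels is positive semi-definite. For one-factor models this forces the two volatility curves to be proportional. The bounds of J.~H\"olzermann \cite{Hol} for caps and European swaptions under volatility uncertainty are of this type, since each factor has a fixed deterministic shape and an uncertain size. For short rate diffusions, E.~Ekstr\"om and J.~Tysk \cite{ET} proved monotonicity of Bond prices and of European Calls on Bonds under a condition on the drift. There the initial curve moves with the volatility, whereas here it is fixed.

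For contracts with early exercise the evidence we know of is numerical. It concerns the effect of the number of factors on Bermudan swaptions, debated in \cite{LSS} and \cite{AA} (cf.~also \cite{PP}), and the practitioners' rule that such prices grow with mean reversion when European prices are held fixed (cf.~\cite{AP}). We are not aware of a comparison theorem for \eqref{V} which allows the shape of the volatility curve to change.

We obtain three results, all for bounded volatilities. The first two also cover Bermudan Puts and Calls on Bonds with non-negative cash flows, hence Bermudan swaptions with a non-negative fixed rate.

The first result (Theorem \ref{thm1}) compares an arbitrary HJM model with a Gaussian one, in either direction. Prices are ordered if the instantaneous covariances of forward rates are ordered pointwise, and in fact under a weaker condition. In particular, among all models whose volatility has norm below a given deterministic function, the one-factor Gaussian model with that volatility gives the highest price. For the volatility $\tilde\sigma(f(t,s))$, the price $V$ lies between the Ho-Lee prices with volatilities $\inf\tilde\sigma$ and $\sup\tilde\sigma$.

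The second result (Theorem \ref{thm2}) is an exact criterion for two Gaussian models. All Bermudan prices are ordered if and only if the variances
\begin{equation}\label{var}
\mathrm{Var}\int\ln B(t,s)\,\nu(ds),\qquad 0<t<T,\quad \nu\text{ a probability measure on }[t,T],
\end{equation}
are ordered. This happens if and only if European Puts on coupon Bonds are ordered. It also happens if and only if the prices \eqref{V} are ordered and remain so whenever a common independent Gaussian factor is added. European options on ZCBs alone do not determine the order of \eqref{V}. They do suffice when the dearer model has one factor and a non-negative separable volatility. This gives a rigorous Gaussian counterpart of the observation in \cite{AA} that a second factor tends to lower calibrated Bermudan prices. We also prove the rule on mean reversion, the prices held fixed being those of European options on the ZCB with maturity $T$.

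The third result (Theorem \ref{thm3}) shows that the Gaussian assumption cannot be dropped. Among monotone, non-negative, bounded Lipschitz functions $\tilde\sigma$, only the constants have the property that raising the volatility never lowers \eqref{V}. The counterexamples use very long maturities and initial curves that take large values of both signs.

The positive results come from one observation. In a Gaussian model the Hessian of a smoothed Bermudan price, as a function of Bond prices, is a mixture of rank one matrices, each describing the exchange of one ZCB for a portfolio of \emph{later} ones with \emph{non-negative} weights. We combine this with two known devices: the It\^o argument of \cite{EJS}, and Gaussian interpolation applied to a smoothed maximum (cf.~\cite{Kah}, \cite{Cha}). Orders of Gaussian vectors generated by a cone of Hessians are studied in \cite{AS}. The necessity of the order of \eqref{var} is read from the left tail of a sum of lognormal variables (cf.~\cite{GT} for sharp asymptotics of such tails).

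Here is the plan of the paper. Section 2 describes the models. Section 3 introduces the contracts and shows that American and Bermudan Puts approximate each other. In Section 4 we smooth the dynamic programming equation and compute the Hessian. Section 5 contains the comparison theorems, and Section 6 deals with level dependent volatilities. Two longer proofs are given in the appendix.

\section{The interest rate model}

Fix $T>0$ and a bounded Borel initial curve $h:[0,T]\to\R$. Let $(\Omega,\F,(\F_t),\PP)$ satisfy the usual conditions, with $\F_0$ trivial, and let $W$ be a $d$-dimensional $(\F_t)$-Brownian motion. A \emph{volatility} is a bounded $\R^d$-valued field $\sigma_u(s)$, $u,s\in[0,T]$, which vanishes for $u>s$ and is measurable for the product of the predictable and Borel $\sigma$-fields. Formulas for $\sigma_u(s)$ always refer to $u\le s$. Set $\Sigma_u(s):=\int_0^s\sigma_u(v)dv$. Under the risk-neutral measure $\PP$ the forward rate is
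\begin{equation}\label{HJM}
f(t,s)=h(s)+\int_0^t\sigma_u(s)\cdot\Sigma_u(s)\,du+\int_0^t\sigma_u(s)\cdot dW_u,\qquad t,s\in[0,T],
\end{equation}
so that $f(\cdot,s)$ is constant after time $s$. With $P(s):=\exp(-\int_0^sh(v)dv)$, the stochastic Fubini theorem gives (cf.~\cite{Fil}, Chapter 6)
\begin{equation}\label{Z}
Z_t(s):=e^{-\int_0^sf(t,v)dv}=P(s)\exp\Big(-\int_0^t\Sigma_u(s)\cdot dW_u-\frac12\int_0^t|\Sigma_u(s)|^2du\Big).
\end{equation}
The discount factor is $D_t:=Z_t(t)$ and the Bond price is $B(t,s):=Z_t(s)/D_t$ for $t\le s$. The $s$-forward measure $\PP^s$ has density $D_s/P(s)$, and $W^s:=W+\int_0^\cdot\Sigma_u(s)du$ is a $\PP^s$-Brownian motion.

For each $s$ the process $f(\cdot,s)-h(s)$ has bounded drift and diffusion coefficients. Hence Jensen's inequality in $s$ and Doob's inequality for exponential martingales yield
\begin{equation}\label{mom}
\E\Big\{\exp\Big(p\int_0^T\sup_{t\le T}|f(t,s)-h(s)|\,ds\Big)\Big\}\le C(p,T,\|\sigma\|_\infty),\qquad p>0.
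\end{equation}
In particular $Z$ is jointly continuous and its supremum has moments of all orders.

\begin{definition}
The model is \emph{Gaussian} if $\sigma$ is deterministic. It is \emph{local} if $\sigma_u(s)=\beta(u,s,f(u,s))$, where $\beta$ is bounded, Borel and uniformly Lipschitz in its last variable. It is \emph{level dependent} if $d=1$ and $\sigma_u(s)=\tilde\sigma(f(u,s))$, where $\tilde\sigma:\R\to[0,\infty)$ is bounded and Lipschitz.
\end{definition}

Gaussian and level dependent models are local. In a local model \eqref{HJM} is an equation for $f$, and it has a unique solution for every $h$ (cf.~Appendix \ref{appA}). The Musiela models of \cite{CDA} fit the general setting, with $\sigma_u(s)=\sigma(r_u)(s-u)$ and $r_u=f(u,u+\cdot)$.

Our comparison criteria involve the following quantities. For $u\le t<T$ and a probability measure $\nu$ on $[t,T]$ set
\begin{equation}\label{rho}
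\rho_u(t,\nu):=\Big|\int\big(\Sigma_u(s)-\Sigma_u(t)\big)\,\nu(ds)\Big|,\qquad \Lambda(t,\nu):=\int_0^t\rho_u(t,\nu)^2du.
\end{equation}
Thus $\rho_u(t,\nu)$ is the volatility of the forward price, for delivery at $t$, of a coupon Bond whose value at time $u$ is spread over the payment dates according to $\nu$. By Fubini's theorem,
\begin{equation}\label{rho2}
\rho_u(t,\nu)^2=\int_t^T\!\!\int_t^T\sigma_u(x)\cdot\sigma_u(y)\;\nu\big((x,T]\big)\,\nu\big((y,T]\big)\,dx\,dy.
\end{equation}

In a Gaussian model $\Lambda(t,\nu)$ is the variance \eqref{var}. Moreover $B(t,s)$ is lognormal under $\PP^t$ with mean $P(s)/P(t)$. Hence a European Put or Call with expiry $t$ on the ZCB with maturity $s$ has a price which is a strictly increasing function of $\Lambda(t,\delta_s)$.

Two models under comparison always share $T$ and $h$. They may have different probability spaces and different numbers of factors. A bar marks the objects of the second model.

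\section{The pricing problem and two approximation results}

The price of the American Put is \eqref{V}, where $0<K<1$ and $\tau$ ranges over $(\F_t)$-stopping times. We study it together with the following contracts.

\begin{definition}\label{berm}
A \emph{Bermudan option} consists of dates $0=t_0<t_1<\dots<t_n=T$, cash flows $c_1,\dots,c_{n-1}\ge0$ and $c_n>0$, a set $I\subset\{1,\dots,n-1\}$, strikes $K_i>0$ for $i\in I$, and a sign $\eps$, equal to $1$ for a Put and to $-1$ for a Call. It may be exercised at most once, at a date $t_i$ with $i\in I$, and it then pays
\[
\Big[\eps\Big(K_i-\sum_{j>i}c_jB(t_i,t_j)\Big)\Big]^+.
\]
Its price $\Pi$ is the supremum of the expected discounted payoff over stopping times. The option is \emph{European} if $I$ has one element. It is a \emph{Bermudan ZCB Put} if $\eps=1$, $c_1=\dots=c_{n-1}=0$, $c_n=1$ and $I=\{1,\dots,n-1\}$.
\end{definition}

The vector $X_t:=(Z_t(t_1),\dots,Z_t(t_n))$ is a martingale with $X^i_{t_i}=D_{t_i}$ and
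\begin{equation}\label{a}
d\langle X^j,X^k\rangle_u=X_u^jX_u^k\,a_u^{jk}\,du,\qquad a_u^{jk}:=\Sigma_u(t_j)\cdot\Sigma_u(t_k).
\end{equation}
It is convenient to price the puttable or callable Bond rather than the option, because its value increases with every Bond price. Write $m_{\infty}:=\max$ and $m_{-\infty}:=\min$. Set $U_n:=c_nX^n_{t_n}$ and, for $1\le i<n$,
\begin{equation}\label{U}
U_i:=c_iX^i_{t_i}+\begin{cases}m_{\eps\infty}\big(K_iX^i_{t_i},\,\E\{U_{i+1}|\F_{t_i}\}\big),&i\in I,\\[2pt] \E\{U_{i+1}|\F_{t_i}\},&i\notin I.\end{cases}
\end{equation}
Let $Y_i:=\eps(U_i-\sum_{j\ge i}c_jX^j_{t_i})$. Then $Y_n=0$, and $Y_i=\E\{Y_{i+1}|\F_{t_i}\}$ for $i\notin I$. For $i\in I$, $Y_i$ is the maximum of this conditional expectation and $\eps(K_iX^i_{t_i}-\sum_{j>i}c_jX^j_{t_i})$. Hence $Y\ge0$ is the Snell envelope of the discounted payoff, and
\begin{equation}\label{Pi}
\Pi=\eps\Big(\E\{U_1\}-\sum_{j=1}^nc_jP(t_j)\Big).
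\end{equation}

\begin{lemma}\label{grid}
In every model, $V$ is the limit as $n\to\infty$ of the prices of the Bermudan ZCB Puts with $t_i=iT/n$ and $K_i=K$.
\end{lemma}
\begin{proof}
These prices do not exceed $V$. The discounted payoff $[KD_t-Z_t(T)]^+$ is continuous, has an integrable supremum, and vanishes at $T$ because $K<1$. Rounding a stopping time up to $\{t_1,\dots,t_n\}$ therefore changes the expected payoff by an amount which tends to zero, uniformly in the stopping time.
\end{proof}

There is a converse. Narrow spikes in the initial curve can impose any finite set of exercise dates and any strikes.

\begin{prop}\label{spikes}
Fix $h$ and a Bermudan ZCB Put with arbitrary strikes $K_i>0$. There are curves $h_k\in C_c^\infty(0,T)$, depending only on these data, with the following property. In every local model, the price of the American Put with initial curve $h_k$ and strike $e^{-k}$ converges as $k\to\infty$ to the price of the Bermudan Put with initial curve $h$.
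\end{prop}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Extended by zero, the curves $h_k$ belong to each of the state spaces $\mathcal H_w$ used in \cite{CDA}.

\section{Preliminary smoothing of the dynamic programming equation}

Throughout this section a Bermudan option is fixed.

\subsection{Homogeneous functions and lognormal averages}

For a $C^2$ function $F$ on $(0,\infty)^n$ let $\Gamma F(p)$ be the matrix $(p_jp_k\,\partial_j\partial_kF(p))_{j,k}$. For symmetric matrices we write $\langle A,A'\rangle:=Tr[AA']$. Let $\mathcal C$ be the set of positive $C^2$ functions $F$ which are homogeneous of degree one, non-decreasing in each variable, and satisfy $|\Gamma F|\le CF$ for some constant $C$. By Euler's identity, every $F\in\mathcal C$ satisfies
\begin{equation}\label{euler}
\sum_jp_j\partial_jF=F,\qquad 0\le p_j\partial_jF\le F\le F(1,\dots,1)\,|p|.
\end{equation}

For a positive semi-definite matrix $A$ and a centered Gaussian vector $\xi$ with covariance $A$, set
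\[
\T_AF(p):=\E\big\{F\big(p_1e^{\xi_1-A_{11}/2},\dots,p_ne^{\xi_n-A_{nn}/2}\big)\big\}.
\]

\begin{lemma}\label{avg}
Let $F\in\mathcal C$. Then $\T_AF\in\mathcal C$ and $\Gamma\T_AF=\T_A\Gamma F$. If $A^\theta=(1-\theta)A+\theta\bar A$ with $A,\bar A$ positive semi-definite, then
\begin{equation}\label{interp}
\frac{\partial}{\partial\theta}\T_{A^\theta}F=\frac12\big\langle\bar A-A,\T_{A^\theta}\Gamma F\big\rangle,\qquad0<\theta<1.
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow by differentiating under the expectation, which \eqref{euler} and the bound on $\Gamma F$ allow. For the third, let $\Phi(x):=F(p_1e^{x_1},\dots,p_ne^{x_n})$ and take independent centered Gaussian vectors $\xi,\bar\xi$ with covariances $A,\bar A$. Then
\[
\T_{A^\theta}F(p)=\E\big\{\Phi\big(\sqrt{1-\theta}\,\xi+\sqrt\theta\,\bar\xi-\tfrac12\mathrm{diag}A^\theta\big)\big\}.
\]
By Gaussian integration by parts, its derivative is $\frac12\sum_{j,k}(\bar A-A)_{jk}\E\{\partial_j\partial_k\Phi-\delta_{jk}\partial_j\Phi\}$. Finally $\partial_j\partial_k\Phi-\delta_{jk}\partial_j\Phi=(\Gamma F)_{jk}$.
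\end{proof}

\subsection{The Hessian of the smoothed price}

Consider a Gaussian model and set $A_t:=\int_0^ta_u\,du$. Take $q$ with $1<\eps q\le\infty$, and for finite $q$ let
\[
m_q(x,y):=(x^q+y^q)^{1/q},\qquad x,y>0.
\]
Starting from $F_n(p):=c_np_n$, define $G_i$ for $0\le i<n$ and $F_i$ for $1\le i<n$ by
\begin{equation}\label{rec}
G_i:=\T_{A_{t_{i+1}}-A_{t_i}}F_{i+1},\qquad
F_i(p):=c_ip_i+\begin{cases}m_q\big(K_ip_i,G_i(p)\big),&i\in I,\\ G_i(p),&i\notin I.\end{cases}
\end{equation}
The function $G_i$ depends only on $p_{i+1},\dots,p_n$.

The increments of $\ln X$ are Gaussian and independent of the past. Hence \eqref{U} gives
\begin{equation}\label{exact}
U_i=F_i(X_{t_i})\quad\text{and}\quad\E\{U_1\}=G_0(X_0)\qquad\text{when }q=\eps\infty.
\end{equation}
We have $2^{-1/|q|}\le m_q/m_{\eps\infty}\le2^{1/|q|}$. By monotonicity and homogeneity, the ratio of each $F_i$ and $G_i$ to its value at $q=\eps\infty$ lies between $2^{-n/|q|}$ and $2^{n/|q|}$. This justifies all limits $q\to\eps\infty$ below.

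Let $e_1,\dots,e_n$ be the canonical basis of $\R^n$. Let $\mathcal P_k$ be the set of probability vectors supported by $\{k+1,\dots,n\}$, regarded also as measures on $\{t_{k+1},\dots,t_n\}$. In every model, \eqref{rho} and \eqref{a} give
\begin{equation}\label{dual}
\big\langle a_u,(e_k-\nu)^{\otimes2}\big\rangle=\rho_u(t_k,\nu)^2,\qquad u\le t_k,\quad\nu\in\mathcal P_k.
\end{equation}
Denote by $\mathcal K_i$ the closed convex cone generated by $0$ and the matrices $(e_k-\nu)^{\otimes2}$ with $k\in I$, $k\ge i$ and $\nu\in\mathcal P_k$.

\begin{prop}\label{hess}
Let $q$ be finite. Then all $F_i$ and $G_i$ belong to $\mathcal C$. For $i\in I$,
\begin{equation}\label{key}
\Gamma F_i=\alpha_i\,\Gamma G_i+\eps\,\gamma_i\,(e_i-\nu_i)^{\otimes2},
\end{equation}
where $\alpha_i(p):=\partial_ym_q(K_ip_i,G_i(p))\in[0,1]$, $\gamma_i(p)\ge0$ and $\nu_i(p)\in\mathcal P_i$. Moreover $\eps\,\Gamma\T_AF_i(p)\in\mathcal K_i$ for all $i$, $A$ and $p$.
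\end{prop}
\begin{proof}
Set $\lambda:=x^q/(x^q+y^q)$. Direct calculation gives $\partial_ym_q=(y/m_q)^{q-1}\in[0,1]$, $y\,\partial_ym_q=(1-\lambda)m_q$ and
\[
x^2\partial_x^2m_q=y^2\partial_y^2m_q=-xy\,\partial_x\partial_ym_q=(q-1)\lambda(1-\lambda)\,m_q.
\]
We argue by backward induction, starting from $F_n\in\mathcal C$ and $\Gamma F_n=0$. Suppose that $F_{i+1}\in\mathcal C$ and that $\eps\Gamma F_{i+1}$ takes values in $\mathcal K_{i+1}$. A closed convex cone is stable under averaging, so Lemma \ref{avg} gives the same two properties for $G_i$. If $i\notin I$ they pass at once to $F_i$.

If $i\in I$, the chain rule gives \eqref{key} with
\[
\gamma_i:=|q-1|\,\lambda(1-\lambda)\,m_q,\qquad\nu_i:=\big(p_j\,\partial_jG_i/G_i\big)_{1\le j\le n},
\]
where $\lambda$ and $m_q$ are evaluated at $(K_ip_i,G_i(p))$. Here $\nu_i\in\mathcal P_i$ by \eqref{euler}, because $G_i$ does not depend on $p_1,\dots,p_i$. Since $\alpha_iG_i\le F_i$ and $\gamma_i\le|q-1|F_i$, we get $|\Gamma F_i|\le CF_i$, so $F_i\in\mathcal C$. By \eqref{key}, $\eps\Gamma F_i$ takes values in $\mathcal K_i$. The last claim follows by averaging once more.
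\end{proof}

\section{Comparison with a Gaussian model}

\subsection{A general model against a Gaussian one}

\begin{theorem}\label{thm1}
Let $\sigma$ be any volatility and let $\bar\sigma$ be deterministic. Assume that, almost surely,
\begin{equation}\label{inst}
\rho_u(t,\nu)\le\bar\rho_u(t,\nu)\qquad\text{for all $u\le t<T$ and all probability measures $\nu$ on $[t,T]$.}
\end{equation}
Then $\Pi\le\bar\Pi$ for every Bermudan option, and $V\le\bar V$. If \eqref{inst} is reversed, so are the conclusions.
\end{theorem}
\begin{proof}
By Lemma \ref{grid} it is enough to treat a Bermudan option. Let $\bar F_i,\bar G_i$ be given by \eqref{rec} for the Gaussian model, with $q$ finite. For $u\in[t_{i-1},t_i]$ set $w(u,\cdot):=\T_{\bar A_{t_i}-\bar A_u}\bar F_i$. The function $w$ and its first two space derivatives are jointly continuous. By Lemma \ref{avg}, $w$ is absolutely continuous in $u$ with $\partial_uw=-\frac12\langle\bar a_u,\Gamma w\rangle$. It\^o's formula applies to such a function, as one sees by mollifying in time.

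We apply it along the martingale $X$ of the first model. The stochastic integral is a martingale by \eqref{euler} and \eqref{mom}. Hence
\[
\E\{\bar F_i(X_{t_i})|\F_{t_{i-1}}\}-\bar G_{i-1}(X_{t_{i-1}})=\frac12\,\E\Big\{\int_{t_{i-1}}^{t_i}\big\langle a_u-\bar a_u,\Gamma w(u,X_u)\big\rangle du\,\Big|\,\F_{t_{i-1}}\Big\}.
\]
For $u\le t_i$, \eqref{dual} and \eqref{inst} show that $\langle a_u-\bar a_u,\cdot\,\rangle\le0$ on $\mathcal K_i$. By Proposition \ref{hess},
\begin{equation}\label{step}
\eps\,\E\{\bar F_i(X_{t_i})|\F_{t_{i-1}}\}\le\eps\,\bar G_{i-1}(X_{t_{i-1}}).
\end{equation}

Now let $q\to\eps\infty$, so that \eqref{step} holds for the exact functions. We have $U_n=\bar F_n(X_{t_n})$, and both $\max$ and $\min$ are non-decreasing. Backward induction in \eqref{U} therefore gives $\eps U_i\le\eps\bar F_i(X_{t_i})$ for all $i$, and then $\eps\E\{U_1\}\le\eps\bar G_0(X_0)$. This is $\Pi\le\bar\Pi$, by \eqref{Pi} and \eqref{exact}. If \eqref{inst} is reversed, every inequality in the argument is reversed.
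\end{proof}

\begin{coroll}\label{cor1}
The following statements hold for $V$, and likewise for every Bermudan price.
\begin{itemize}
\item[(1)] Let $\bar\sigma$ be deterministic. If $\sigma_u(x)\cdot\sigma_u(y)\le\bar\sigma_u(x)\cdot\bar\sigma_u(y)$ for all $u,x,y$, then $V\le\bar V$. The reverse inequality gives $V\ge\bar V$.
\item[(2)] Let $\bar\sigma\ge0$ be scalar and deterministic. The maximum of $V$ over all models with $|\sigma_u(s)|\le\bar\sigma_u(s)$, with any number of factors, equals $\bar V$.
\item[(3)] In a level dependent model, $V$ lies between the prices in the Ho-Lee models with constant volatilities $\inf\tilde\sigma$ and $\sup\tilde\sigma$.
\end{itemize}
\end{coroll}
\begin{proof}
Statement (1) follows from \eqref{rho2} and Theorem \ref{thm1}. Statement (2) follows from (1) and the Cauchy-Schwarz inequality, and (3) is a special case of (1).
\end{proof}

For the Musiela models of \cite{CDA}, (2) applies with $\bar\sigma_u(s)=\sup_{r\in\mathcal H_w}|\sigma(r)(s-u)|$.

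\subsection{Two Gaussian models}

When both models are Gaussian only the accumulated variances $\Lambda$ matter, and their order is also necessary. If $\sigma^0$ is a scalar deterministic volatility, $(\sigma,\sigma^0)$ denotes the Gaussian model obtained from $\sigma$ by adding an independent Brownian motion $W^0$ with loading $\sigma^0$.

\begin{theorem}\label{thm2}
For deterministic volatilities $\sigma$ and $\bar\sigma$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda(t,\nu)\le\bar\Lambda(t,\nu)$ for all $0<t<T$ and all probability measures $\nu$ on $[t,T]$.
\item[(b)] For every initial curve, $\Pi\le\bar\Pi$ for every Bermudan option.
\item[(c)] For some initial curve, $\Pi\le\bar\Pi$ for every European Put of Definition \ref{berm}.
\item[(d)] For every scalar deterministic $\sigma^0$, every $h\in C_c^\infty(0,T)$ and every $K\in(0,1)$, the price \eqref{V} in the model $(\sigma,\sigma^0)$ does not exceed that in the model $(\bar\sigma,\sigma^0)$.
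\end{itemize}
In that case $V\le\bar V$ for every initial curve and every $K\in(0,1)$.
\end{theorem}
\begin{proof}
Clearly (b) implies (c), and by Lemma \ref{grid} it implies the last assertion. Adding $\sigma^0$ adds the same quantity to $\Lambda$ and $\bar\Lambda$. Hence (a)$\Rightarrow$(d) will follow from (a)$\Rightarrow$(b). Three implications remain.\vspace{5pt}

\noindent\emph{Step 1: (a) implies (b).} Fix a Bermudan option and a finite $q$. For $\theta\in[0,1]$ define $F_i^\theta,G_i^\theta$ by \eqref{rec} with $A_t^\theta:=(1-\theta)A_t+\theta\bar A_t$. This corresponds to the Gaussian model with volatility $(\sqrt{1-\theta}\,\sigma,\sqrt\theta\,\bar\sigma)$, so Proposition \ref{hess} applies, with constants independent of $\theta$. By backward induction and the proof of Lemma \ref{avg}, these functions are continuous in $(\theta,p)$, of class $C^1$ for $0<\theta<1$, and their $\theta$-derivatives are bounded by $C|p|$.

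Set $\Delta_i:=\bar A_{t_i}-A_{t_i}$ and
\[
S_i:=\partial_\theta F_i^\theta+\tfrac12\langle\Delta_i,\Gamma F_i^\theta\rangle,\qquad R_i:=\partial_\theta G_i^\theta+\tfrac12\langle\Delta_i,\Gamma G_i^\theta\rangle.
\]
Then $S_n=0$. Let $\T$ be the average which maps $F_{i+1}^\theta$ to $G_i^\theta$. Lemma \ref{avg} gives
\[
R_i=\T\Big[\partial_\theta F_{i+1}^\theta+\tfrac12\langle\Delta_{i+1}-\Delta_i,\Gamma F_{i+1}^\theta\rangle+\tfrac12\langle\Delta_i,\Gamma F_{i+1}^\theta\rangle\Big]=\T S_{i+1}.
\]
For $i\notin I$ we have $S_i=R_i$. For $i\in I$ we have $\partial_\theta F_i^\theta=\alpha_i\,\partial_\theta G_i^\theta$, so \eqref{key} and \eqref{dual} give
\[
S_i=\alpha_iR_i+\frac\eps2\,\gamma_i\,\big(\bar\Lambda(t_i,\nu_i)-\Lambda(t_i,\nu_i)\big).
\]
Under (a), backward induction yields $\eps S_i\ge0$ and $\eps R_i\ge0$ for all $i$. Since $\Delta_0=0$ we have $R_0=\partial_\theta G_0^\theta$, whence $\eps G_0^0\le\eps G_0^1$. Letting $q\to\eps\infty$ proves (b).\vspace{5pt}

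\noindent\emph{Step 2: (c) implies (a).} The functions $\Sigma_u(\cdot)$ are uniformly Lipschitz, so $\Lambda(t,\cdot)$ and $\bar\Lambda(t,\cdot)$ are weakly continuous. We may therefore assume that $t=t_1$ and $\nu\in\mathcal P_1$ for some set of dates. Write $\ell:=\Lambda(t,\nu)$ and $\bar\ell:=\bar\Lambda(t,\nu)$, and suppose $\ell>0$.

Under $\PP^t$ we have $\ln B(t,t_j)=y_j+\xi_j$ for $j\ge2$. Here the $y_j$ are constants, and $\xi$ is a centered Gaussian vector whose covariance $Q$ satisfies $\nu\cdot Q\nu=\ell$. Fix a strike $K_1>\sum_je^{y_j}$. For $\lambda>0$ consider the European Put with expiry $t$ and cash flows $c_j:=e^{\lambda(Q\nu)_j}$, $j\ge2$. By the Cameron-Martin formula,
\begin{equation}\label{low}
\frac{\Pi}{P(t)}=\E^t\Big\{e^{\lambda\,\nu\cdot\xi-\lambda^2\ell/2}\Big[K_1-\sum_je^{y_j+\xi_j}\Big]^+\Big\}\ge c\,e^{-\lambda-\lambda^2\ell/2}.
\end{equation}
The constant $c>0$ is independent of $\lambda$; it is obtained by restricting $\xi$ to a small ball around the origin.

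In the second model the payoff vanishes unless $\lambda(Q\nu)_j+\bar y_j+\bar\xi_j\le\ln K_1$ for every $j\ge2$. Averaging with the weights $\nu_j\ge0$ gives $\nu\cdot\bar\xi\le C-\lambda\ell$. Hence, for large $\lambda$,
\begin{equation}\label{up}
\frac{\bar\Pi}{P(t)}\le K_1\exp\Big(-\frac{(\lambda\ell-C)^2}{2\bar\ell}\Big),
\end{equation}
where the right-hand side is zero if $\bar\ell=0$. Since $\Pi\le\bar\Pi$, letting $\lambda\to\infty$ in \eqref{low} and \eqref{up} gives $\bar\ell>0$ and $\ell^2/\bar\ell\le\ell$. Thus $\ell\le\bar\ell$.\vspace{5pt}

\noindent\emph{Step 3: (d) implies (c).} Fix $h$ and a European Put. After rescaling and deleting irrelevant dates, we may assume that its expiry is $t_1$, that $c_2,\dots,c_n>0$ and that $c_n=1$. Consider the Bermudan ZCB Put with the same dates, the same first strike $K_1$, and later strikes $K_j:=c_j$ for $1<j<n$.

Take $\sigma_u^0(s):=\lambda\,\mathbf 1_{(t_1,t_2]}(u)$, and let $\Pi_\lambda$ and $\bar\Pi_\lambda$ be the prices of this Bermudan Put in the two enlarged models. By (d) and Proposition \ref{spikes}, $\Pi_\lambda\le\bar\Pi_\lambda$.

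In the model $(\sigma,\sigma^0)$ the discounted Bond prices are $X_t^jM_t^j$. The exponential martingale $M^j$ is driven by $W^0$, equals $1$ up to $t_1$ and is constant after $t_2$. By \eqref{U} and \eqref{Pi},
\[
\Pi_\lambda+P(T)=\E\big\{\max(K_1X_{t_1}^1,C_\lambda)\big\},\qquad C_\lambda:=\esssup_\iota\,\E\big\{c_\iota X_{t_\iota}^\iota M_{t_2}^\iota\,\big|\,\F_{t_1}\big\},
\]
where $\iota$ ranges over $(\F_{t_j})$-stopping indices in $\{2,\dots,n\}$. Bounding the selected term by the sum of all terms gives $C_\lambda\le\sum_{j\ge2}c_jX_{t_1}^j$.

Under the measure with density $M_{t_2}^j$, the increment $W_{t_2}^0-W_{t_1}^0$ is Gaussian with variance $t_2-t_1$ and mean $-\lambda\int_{t_1}^{t_2}(t_j-u)du$. The distances between these means tend to infinity with $\lambda$. Let $E_j$ be the event that the increment is closest to the $j$-th mean, $2\le j\le n$. Then $\E\{M_{t_2}^j\mathbf 1_{E_j}\}\to1$. Choosing $\iota=j$ on $E_j$ and using independence, we find
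\[
C_\lambda\ge\sum_{j\ge2}c_jX_{t_1}^j\,\E\{M_{t_2}^j\mathbf 1_{E_j}\}.
\]
Therefore $\Pi_\lambda+P(T)$ converges to
\[
\E\Big\{\max\Big(K_1X_{t_1}^1,\sum_{j\ge2}c_jX_{t_1}^j\Big)\Big\}=\Pi+\sum_{j\ge2}c_jP(t_j),
\]
where $\Pi$ is the price of the European Put in the model $\sigma$. The same holds for $\bar\sigma$, so $\Pi\le\bar\Pi$.
\end{proof}

Although \eqref{V} is written on a ZCB, coupon Bonds cannot be removed from (c).

\begin{coroll}\label{zcbfail}
There are two Gaussian models with $T=1$ such that every European Put or Call on every ZCB is at least as expensive in the second, while some American Put \eqref{V} is strictly more expensive in the first.
\end{coroll}
\begin{proof}
Take $\sigma_u(s)=1$ and $\bar\sigma_u(s)=\frac\pi2(\cos\pi s,\sin\pi s)$. Then
\[
\bar\rho_u(t,\delta_s)=\sin\frac{\pi(s-t)}2\ge s-t=\rho_u(t,\delta_s).
\]
So European ZCB options are ordered as claimed, also after a common factor is added. For $\nu=\frac12(\delta_{1/3}+\delta_1)$ and $t\downarrow0$, however,
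\[
\frac{\Lambda(t,\nu)}t\to\frac49,\qquad\frac{\bar\Lambda(t,\nu)}t\to\frac1{16}\big|e^{i\pi/3}+e^{i\pi}-2\big|^2=\frac7{16}<\frac49.
\]
Thus (a) fails, and so does (d). The models $(\sigma,\sigma^0)$ and $(\bar\sigma,\sigma^0)$ have the required properties for suitable $\sigma^0$, $h$ and $K$.
\end{proof}

\subsection{Number of factors and mean reversion}

\begin{coroll}\label{factors}
Let $\bar\sigma_u(s)=\psi_1(u)\psi_2(s)$ with $\psi_1,\psi_2$ deterministic, bounded and non-negative. Let $\sigma$ be a Gaussian model, with any number of factors, in which no European Put on a ZCB with maturity at most $T$ is more expensive than in the model $\bar\sigma$. Then $V\le\bar V$, and $\Pi\le\bar\Pi$ for every Bermudan option.
\end{coroll}
\begin{proof}
By assumption $\Lambda(t,\delta_s)\le\bar\Lambda(t,\delta_s)$. Minkowski's inequality gives
\[
\Lambda(t,\nu)^{1/2}\le\int\Lambda(t,\delta_s)^{1/2}\nu(ds)\le\|\psi_1\|_{L^2(0,t)}\int\!\Big(\int_t^s\psi_2(v)dv\Big)\nu(ds)=\bar\Lambda(t,\nu)^{1/2},
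\]
and Theorem \ref{thm2} applies.
\end{proof}

Hence, if such a one-factor model fits the European ZCB options, no other Gaussian model which fits them gives a higher American or Bermudan price.

Next we fix only the options on the Bond with maturity $T$. A Hull-White model with mean reversion $\kappa\in\R$ has volatility $\psi(u)e^{-\kappa(s-u)}$, with $\psi\ge0$ deterministic and bounded.

\begin{coroll}\label{meanrev}
Let $\bar\sigma$ be a Hull-White model with mean reversion $\kappa$. Let $\sigma$ be a Gaussian model with non-negative components $\sigma^l$ which gives the same prices to European Puts, of every expiry, on the ZCB with maturity $T$.
\begin{itemize}
\item[(1)] If all the maps $s\mapsto e^{\kappa s}\sigma_u^l(s)$ are non-increasing on $[u,T]$, then $V\ge\bar V$.
\item[(2)] If they are all non-decreasing on $[u,T]$, then $V\le\bar V$.
\end{itemize}
The same holds for every Bermudan price. In particular, among Hull-White models which agree on those European prices, $V$ is non-decreasing in the mean reversion.
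\end{coroll}
\begin{proof}
Fix $t$ and set $\omega(s):=\int_t^se^{-\kappa v}dv\big/\int_t^Te^{-\kappa v}dv$. Then $\bar\Lambda(t,\nu)=(\int\omega\,d\nu)^2\,\bar\Lambda(t,\delta_T)$, and by assumption $\bar\Lambda(t,\delta_T)=\Lambda(t,\delta_T)$.

A weighted average of a non-increasing function over $[t,s]$ is at least its average, with the same weight, over $[t,T]$. In case (1), the weight $e^{-\kappa v}$ therefore gives
\[
\int_t^s\sigma_u^l(v)dv\ge\omega(s)\int_t^T\sigma_u^l(v)dv,\qquad u\le t\le s.
\]
Both sides are non-negative. We integrate against $\nu$, square, sum over $l$ and integrate in $u$, obtaining $\Lambda(t,\nu)\ge\bar\Lambda(t,\nu)$. In case (2) the inequalities are reversed. Theorem \ref{thm2} concludes the proof.
\end{proof}

For example, let $\kappa>0$. The volatilities $e^{-\kappa(s-u)}$ and $e^{-\kappa T}e^{\kappa(s-u)}$ have the same $\Lambda(t,\delta_T)$ for all $t$. European options on the Bond with maturity $T$ cannot tell them apart, and the American Put is worth at least as much under the first.

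\section{Level dependent volatility}\label{sec6}

We now compare two level dependent models. Let $T=1+L$ with $L>0$. Under $\PP^1$ the field $x(t,y):=f(t,1+y)$ solves
\begin{equation}\label{casc}
dx(t,y)=\beta(x(t,y))\Big(d\widetilde W_t+\int_0^y\beta(x(t,y'))\,dy'\,dt\Big),\qquad t\in[0,1],\ y\in[0,L],
\end{equation}
with $\beta=\tilde\sigma$ and $\widetilde W=W^1$. In this case $\int_0^Lx(1,y)dy=-\ln B(1,T)$. Under $\PP^T$ the field $x(t,y):=-f(t,T-y)$ solves the same equation, with $\beta(x)=\tilde\sigma(-x)$ and $\widetilde W=-W^T$. In that case $\int_0^Lx(1,y)dy=\ln B(1,T)$. For monotone $\tilde\sigma$ it is therefore enough to study \eqref{casc} with a non-increasing $\beta$.

The idea is to divide the maturities into three blocks and to raise the volatility only at the level occupied by the first. This increases the drift of the second block, whose rates then reach the region of low volatility sooner. If the second block is long enough, it loses more volatility than the first has gained. A still longer third block inherits the smaller drift and determines the Bond price.

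Let $\beta\ge0$ be bounded, Lipschitz, non-increasing and not constant. Set $b:=\beta(-\infty)>0$ and $\mu:=\beta(+\infty)/b\in[0,1)$. Fix $\eta_0\in(0,1)$ and define
\[
z_1:=e^{4/(1-\mu)},\qquad z_2:=z_1+3z_1^2/\eta_0,\qquad R:=4z_2+1.
\]
The rescaled initial curve is
\[
g_0(z):=\begin{cases}-R-7,&0\le z\le1,\\ -(z+1)/2,&1<z\le z_1,\\ -R,&z_1<z\le z_2.\end{cases}
\]
Let $\chi(x):=\min\{1,[-R-1-x]^+\}$. For $\eta\in\{0,\eta_0\}$ and $N\ge1$ set
\begin{equation}\label{pert}
\beta_{\eta,N}(x):=\beta(x)+\eta\,b\,\chi\Big(\frac x{b^2N}\Big).
\end{equation}
This function is again non-increasing, and $\beta_{0,N}=\beta$.

\begin{lemma}\label{limit}
Let $x$ solve \eqref{casc} with $\beta_{\eta,N}$ in place of $\beta$, with $L=Nz_2$ and with $x(0,y)=b^2Ng_0(y/N)$. There are constants $J(\eta_0)<J(0)$ such that, for $\eta\in\{0,\eta_0\}$,
\[
\frac1{b^2N^2}\int_0^Lx(1,y)\,dy\to J(\eta)\qquad\text{in probability as }N\to\infty.
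\]
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{theorem}\label{thm3}
Let $\tilde\sigma:\R\to[0,\infty)$ be bounded, Lipschitz and monotone. For a bounded Lipschitz function $\hat\sigma\ge\tilde\sigma$, denote by $V$ and $\hat V$ the prices \eqref{V} in the level dependent models $\tilde\sigma$ and $\hat\sigma$.
\begin{itemize}
\item[(1)] If $\tilde\sigma$ is constant, then $\hat V\ge V$ for all such $\hat\sigma$ and all $T$, $K$ and $h$.
\item[(2)] If $\tilde\sigma$ is not constant, then for every $\delta>0$ there are $T>0$, $K\in(0,1)$, $h\in C_c^\infty(0,T)$ and a monotone $\hat\sigma$ such that
\[
0\le\hat\sigma-\tilde\sigma\le\delta,\qquad\mathrm{Lip}(\hat\sigma-\tilde\sigma)\le\delta,\qquad\hat V<V.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Statement (1) follows from Corollary \ref{cor1}(1). For (2), by Proposition \ref{spikes} it suffices to find a bounded Borel curve and a European Put on the ZCB with maturity $T$, with any positive strike, which is strictly cheaper under $\hat\sigma$. We take expiry $1$ and $T=1+Nz_2$. We set $h=0$ on $[0,1)$, and we choose $h$ on $[1,T]$ so that $x(0,\cdot)$ is as in Lemma \ref{limit}. We pick $\eta_0$ with $\eta_0\sup\tilde\sigma\le\delta$, so that the perturbation in \eqref{pert} satisfies the required bounds for large $N$. Fix $J_*\in(J(\eta_0),J(0))$.

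Suppose that $\tilde\sigma$ is non-increasing. Take $\beta=\tilde\sigma$, $\hat\sigma=\beta_{\eta_0,N}$ and the strike $K_1=e^{-b^2N^2J_*}$. In either model the European Put is worth
\[
K_1P(1)\,\E^1\big\{[1-B(1,T)/K_1]^+\big\}.
\]
By Lemma \ref{limit}, $B(1,T)/K_1$ tends in $\PP^1$-probability to $0$ under $\tilde\sigma$ and to $\infty$ under $\hat\sigma$. The expectation thus tends to $1$ in the first model and to $0$ in the second, while $K_1P(1)$ is the same in both. Any large $N$ gives the claim.

Suppose that $\tilde\sigma$ is non-decreasing. Take $\beta(x)=\tilde\sigma(-x)$, $\hat\sigma(x)=\beta_{\eta_0,N}(-x)$ and $K_1=e^{b^2N^2J_*}$. The European Call is worth
\[
P(T)\,\E^T\big\{[1-K_1/B(1,T)]^+\big\}.
\]
Again the expectation tends to $1$ under $\tilde\sigma$ and to $0$ under $\hat\sigma$. In both models the Put exceeds the Call by $K_1P(1)-P(T)$. Hence the Put is strictly cheaper under $\hat\sigma$ for large $N$.
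\end{proof}

\begin{remark}
Theorem \ref{thm3}(2) applies to the capped proportional volatility $\tilde\sigma(x)=c\min\{x^+,M\}$, $c,M>0$, proposed in \cite{HJM}. The maturity produced by the proof is very large, and the initial curve is far from those seen in markets. We make no claim for a prescribed maturity or for positive curves only, and we do not know whether (2), without the monotonicity requirement on $\hat\sigma$, holds for every non-constant $\tilde\sigma$.
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{spikes}}\label{appA}
\renewcommand{\theequation}{A-\arabic{equation}}

For a field $\phi$ set $\|\phi\|_t^2:=\int_0^T\E\{\sup_{u\le t}|\phi(u,s)|^2\}ds$. Let $\sigma,\sigma'$ be two volatilities on the same space, and let $\phi,\phi'$ be the corresponding sums of the two integrals in \eqref{HJM}. The inequalities of Doob and Cauchy-Schwarz give
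\begin{equation}\label{stab}
\|\phi-\phi'\|_t^2\le C\int_0^t\!\!\int_0^T\E\big\{|\sigma_u(s)-\sigma'_u(s)|^2\big\}\,ds\,du,
\end{equation}
where $C$ depends only on $T$ and on the bounds of the volatilities. In a local model, Picard's iteration for $\phi=f-h$ therefore converges. The solution is unique up to a negligible set of maturities, which does not affect Bond prices.

\begin{proof}[Proof of Proposition \ref{spikes}]
\emph{Step 1: The curves.} Choose uniformly bounded functions $h_k^0\in C_c^\infty(0,T)$ which converge to $h$ in $L^1$. For large $k$ the intervals $O_{i,k}:=(t_i-\frac1k,t_i+\frac1k)$, $1\le i<n$, are disjoint and contained in $(0,T)$. Choose $b_k\in C_c^\infty(0,T)$ vanishing outside them and such that
\[
0\le b_k(t)\le b_k(t_i)=k+\ln K_i,\qquad t\in O_{i,k}.
\]
Set $h_k:=h_k^0-b_k'$. Then $\epsilon_k:=\min\{1,|h_k-h|\}$ tends to zero in $L^2(0,T)$.\vspace{5pt}

\noindent\emph{Step 2: The spikes do not affect the volatility.} Let $f^k,\sigma^k,Z^k$ correspond to $h_k$, and set $\phi^k:=f^k-h_k$ and $\phi:=f-h$. Since $\beta$ is bounded and Lipschitz,
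\[
|\sigma_u^k(s)-\sigma_u(s)|\le C\big(|\phi^k(u,s)-\phi(u,s)|+\epsilon_k(s)\big).
\]
By \eqref{stab} and Gronwall's lemma, $\|\phi^k-\phi\|_T\to0$. Now
\[
e^{-b_k(s)}Z_t^k(s)=\exp\Big(-\int_0^s\big(h_k^0(v)+\phi^k(t,v)\big)dv\Big).
\]
Hence $\sup_{t,s}|e^{-b_k(s)}Z_t^k(s)-Z_t(s)|\to0$ in probability. The convergence holds in $L^1$ as well, because \eqref{mom} is uniform in $k$.

The functions $\kappa_k:=e^{b_k-k}$ are uniformly bounded, and $b_k(T)=0$. The discounted payoff of the $k$-th American Put is $[e^{-k}Z_t^k(t)-Z_t^k(T)]^+$. Its price therefore differs by $o(1)$ from
\[
V_k':=\sup_\tau\E\big\{[\kappa_k(\tau)D_\tau-Z_\tau(T)]^+\big\}.
\]

\noindent\emph{Step 3: Passing to the limit.} Since $\kappa_k(t_i)=K_i$, we have $V_k'\ge\Pi$. For the converse let $\Psi_i:=[K_iD_{t_i}-Z_{t_i}(T)]^+$ for $i<n$, and $\Psi_n:=0$. Given $\tau$, set $\iota:=i$ on $\{\tau\in O_{i,k}\}$ and $\iota:=n$ otherwise. Then $\{\iota=i\}\in\F_{t_i+1/k}$ for $i<n$.

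We have $\kappa_k\le K_i$ on $O_{i,k}$, and $\kappa_k=e^{-k}$ outside these intervals. By continuity of $Z$ and dominated convergence, the expected payoff at $\tau$ is at most $\E\{\Psi_\iota\}+o(1)$, uniformly in $\tau$. Thus $V_k'\le\E\{Y_1^k\}+o(1)$, where
\[
Y_n^k:=0,\qquad Y_i^k:=\max\big(\Psi_i,\,\E\{Y_{i+1}^k|\F_{t_i+1/k}\}\big).
\]
The filtration is right-continuous. Backward induction and the convergence theorem for reversed martingales then show that $Y_i^k$ converges in $L^1$ to the Snell envelope $Y_i$ of the Bermudan Put. Hence $\limsup_kV_k'\le\E\{Y_1\}=\Pi$.
\end{proof}

\section{Proof of Lemma \ref{limit}}\label{appB}
\renewcommand{\theequation}{B-\arabic{equation}}

\begin{proof}
For $z\in[0,z_2]$ set
\[
g(t,z):=\frac{x(t,Nz)}{b^2N},\qquad\vartheta(t,z):=\frac{\beta(b^2Ng(t,z))}b+\eta\,\chi(g(t,z)),\qquad v(t,z):=\int_0^z\vartheta(t,z')dz'.
\]
Then $\mu\le\vartheta\le1+\eta\le2$. Equation \eqref{casc} becomes $g=\bar g+\zeta$, where
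\begin{equation}\label{resc}
\bar g(t,z):=g_0(z)+\int_0^t\vartheta(u,z)v(u,z)\,du,\qquad\zeta(t,z):=\frac1{bN}\int_0^t\vartheta(u,z)\,d\widetilde W_u.
\end{equation}
The function $\bar g(\cdot,z)$ is non-decreasing, with slope at most $4z$. The variable $\zeta^*(z):=\sup_{t\le1}|\zeta(t,z)|$ satisfies $\E\{\zeta^*(z)^2\}\le16/(bN)^2$. Below, all limits are in probability as $N\to\infty$, and $o(1)$ denotes a random variable which does not depend on $t$ and tends to zero. Since $\vartheta$ is bounded, its limits may be integrated in $t$ and $z$.\vspace{5pt}

\noindent\emph{Step 1: The first and third blocks.} On the event $\{\zeta^*(z)<\frac12\}$ we have, for all $t\le1$,
\[
g(t,z)\le-R-2\quad\text{if }z\le1,\qquad-R-1\le g(t,z)\le-\tfrac12\quad\text{if }z>z_1.
\]
Hence, uniformly in $t$, $\vartheta(t,z)\to1+\eta$ for $z\le1$ and $\vartheta(t,z)\to1$ for $z>z_1$. In particular
\begin{equation}\label{speed}
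v(t,z)\ge v(t,1)\ge1-o(1),\qquad z\ge1.
\end{equation}

\noindent\emph{Step 2: The second block before it reaches zero.} For $1<z\le z_1$ let
\[
\tau_\eta(z):=\frac{z+1}{2(z+\eta)}\in(0,1).
\]
This is a decreasing function of $z$, because $\eta<1$. On $\{\zeta^*(z)<\frac12\}$ we have $g(\cdot,z)\ge-R-1$, so that $\chi(g(\cdot,z))=0$ and $\vartheta(\cdot,z)\le1$. It follows that
\[
v(t,z)\le z+\eta+\int_1^{z_1}\mathbf 1_{\{\zeta^*(z')\ge1/2\}}dz'=z+\eta+o(1).
\]
Since $g_0(z)=-(z+\eta)\tau_\eta(z)$, \eqref{resc} gives
\[
g(t,z)\le(z+\eta)\big(t-\tau_\eta(z)\big)+o(1).
\]
Therefore $\vartheta(t,z)\to1$ for $t<\tau_\eta(z)$. For such $t$ the same limit holds at every $z'\in(1,z]$, because $\tau_\eta(z')\ge\tau_\eta(z)$. Hence $v(t,z)\to z+\eta$ for $t<\tau_\eta(z)$, and \eqref{resc} yields
\begin{equation}\label{hit}
\bar g(\tau_\eta(z),z)\to0.
\end{equation}

\noindent\emph{Step 3: The second block afterwards.} Fix $1<z\le z_1$ and $\epsilon>0$. Choose $M>0$ with $\beta\le b(\mu+\epsilon)$ on $[b^2M,\infty)$, and let
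\[
E:=\{t\in[\tau_\eta(z),1]:\vartheta(t,z)>\mu+\epsilon\}.
\]
On $\{\zeta^*(z)<\frac12\}$ every $t\in E$ satisfies $g(t,z)\le M/N$, hence $\bar g(t,z)\le M/N+\zeta^*(z)$. On that event, if $E$ is not empty,
\[
\epsilon\int_Ev(t,z)\,dt\le\bar g(\sup E,z)-\bar g(\tau_\eta(z),z)\le\frac MN+\zeta^*(z)+|\bar g(\tau_\eta(z),z)|.
\]
By \eqref{speed} and \eqref{hit}, the Lebesgue measure of $E$ tends to zero. Since $\vartheta\ge\mu$ and $\epsilon$ is arbitrary, $\int_{\tau_\eta(z)}^1|\vartheta(t,z)-\mu|\,dt\to0$.\vspace{5pt}

\noindent\emph{Step 4: The limit.} By Steps 1--3, $v(\cdot,z_2)$ converges in $L^1(0,1)$ to $w_\eta+z_2-z_1$, where
\[
w_\eta(t):=1+\eta+\int_1^{z_1}\big(\mu+(1-\mu)\mathbf 1_{\{t<\tau_\eta(z)\}}\big)dz\in[0,2z_1].
\]
Since $\int_0^{z_2}\vartheta v\,dz=\frac12v(t,z_2)^2$ and $v$ is bounded, \eqref{resc} gives
\[
\frac1{b^2N^2}\int_0^Lx(1,y)dy=\int_0^{z_2}g(1,z)dz\to J(\eta):=\int_0^{z_2}g_0(z)dz+\frac12\int_0^1\big(w_\eta(t)+z_2-z_1\big)^2dt.
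\]
It remains to compare the two limits. We have
\[
\tau_0(z)-\tau_{\eta_0}(z)=\frac{\eta_0(z+1)}{2z(z+\eta_0)}\ge\frac{\eta_0}{2z},
\]
and therefore
\[
\int_0^1\big(w_{\eta_0}(t)-w_0(t)\big)dt\le\eta_0-(1-\mu)\frac{\eta_0}2\ln z_1=-\eta_0.
\]
Expanding the square in $J$, we conclude that $J(\eta_0)-J(0)\le-\eta_0(z_2-z_1)+2z_1^2=-z_1^2<0$.
\end{proof}

\end{document}
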